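# A short proof of parametric bootstrap consistency for residual processes in linear and nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neumeyer, Dette and Nagel (2004) derived the Gaussian limit of the residual empirical process with estimated parameters and showed that the parametric bootstrap reproduces it. They treated M-estimation in linear models with fixed design, and undersmoothed Nadaraya–Watson estimation with a univariate random design and finite error variance. We obtain their four limit theorems from one elementary lemma: when uniform random variables are compared with thresholds of small total variation, the thresholds may be replaced by their average. No entropy bounds, uniform rates for the regression estimator or conditional tightness arguments are needed. The hypotheses are those of the original paper, including its expansions of the parameter estimators, together with some regularity conditions that its proofs use without listing them. We state these conditions and show by an example that one of them, the continuity of second moments, cannot be omitted.

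AMS Classification: 62G09, 62G10, 62G30, 62J05

Keywords and Phrases: residual process, parametric bootstrap, goodness-of-fit, total variation, M-estimation, kernel regression

## 1 Introduction

Inference in a regression model

$$Y=m(x)+\varepsilon \tag{1.1}$$

with independent identically distributed errors often relies on a parametric form of the error distribution $F$. Given a family $\mathcal F=\{F_\vartheta\mid\vartheta\in\Theta\}$, $\Theta\subset\mathbb R^k$, the hypothesis $H_0:F\in\mathcal F$ can be checked by means of the process

$$\sqrt n\,(\widehat F_n-F_{\widehat\vartheta}), \tag{1.2}$$

where $\widehat F_n$ is the empirical distribution function of the residuals and $\widehat\vartheta$ estimates $\vartheta$. Its limit involves the family, the design and the estimators [see Durbin (1973), Loynes (1980) or Koul (2002)]. One remedy is a martingale transformation [see Khmaladze and Koul (2004, 2009)]. Another is the parametric bootstrap [see Stute, González Manteiga and Presedo Quindimil (1993) or Genest and Rémillard (2008)]. Neumeyer, Dette and Nagel (2004), cited below as NDN, justified the bootstrap for (1.2) in linear and in nonparametric models, both under $H_0$ and under fixed alternatives.

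Write the residuals as $\widehat\varepsilon_i=\varepsilon_i-d_i$. The hard step is the uniform expansion

$$\widehat F_n(y)=\frac1n\sum_{i=1}^nI\{\varepsilon_i\le y\}+f(y)\,\frac1n\sum_{i=1}^nd_i+o_P(n^{-1/2}), \tag{1.3}$$

in which $f=F'$ and every shift $d_i$ depends on the errors. For linear models NDN take (1.3) from Koul (2002) and its bootstrap version from Koul and Lahiri (1994). For nonparametric models they follow Akritas and Van Keilegom (2001). That method places the estimation error in a Hölder ball, counts brackets for the resulting class of indicators and applies a bracketing central limit theorem. For the bootstrap, NDN repeat the count with $\vartheta$ as a further index. Müller, Schick and Wefelmeyer (2007) and Neumeyer (2009) also work with smoothness classes, and Neumeyer and Van Keilegom (2019) build on the latter paper. Müller, Schick and Wefelmeyer (2004) use exponential inequalities for U-processes instead, for a smoothed version of $\widehat F_n$ and errors with more than four moments.

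The aim of this paper is a single short proof of the four theorems of NDN. It rests on two observations.

First, if $\varepsilon_i=F^{-1}(U_i)$, then $\widehat\varepsilon_i\le y$ means $U_i\le F(y+d_i)$. We show that any thresholds $u_1,\dots,u_n$ whose total variation is at most $(\log n)^{-4}$ may be replaced by their average. This holds for all such thresholds simultaneously and does not involve $F$. Hence the dependence of the $d_i$ on the errors is irrelevant, and the bootstrap needs no separate treatment. For a kernel estimator the total variation is controlled by one variance computation.

Second, the bootstrap process is uniformly close to a process that depends only on the simulated uniform variables and not on the data. Its conditional limit is therefore an unconditional one.

Apart from basic measure theory we use only Bernstein's inequality, the theorems of Donsker and Lindeberg and, for M-estimators, the convexity lemma. The kernel estimates, which NDN largely omit, are proved in full.

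Several ingredients are borrowed. The lemma on thresholds is proved by removing the cheapest jump of a step function, one jump at a time. This hands-on form of chaining is the device of Young (1936) for Stieltjes integrals. Sharper discrepancy bounds for regions enclosed by curves are known from matching theory [see Leighton and Shor (1989) and Talagrand (1994)]. Quantile coupling is standard in bootstrap theory [see Bickel and Freedman (1981)], and NDN define their bootstrap errors by the quantile transformation. The integration by parts in Section A.4 goes back to Nadaraya (1965), and the column sums of the smoothing matrix are treated as in Müller, Schick and Wefelmeyer (2004). We are not aware of an earlier use of the total variation argument for residual processes.

Section 2 states the results for linear models and Section 3 those for nonparametric models. The theorems carry the same numbers as in NDN, and Remarks 2.2 and 3.3 list the conditions that we have made explicit. The proofs are given in the Appendix.

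## 2 Residual processes in linear models

### 2.1 The model and the estimators

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm and $\bar z$ for the average of $z_1,\dots,z_n$. The quantile function of $F_\vartheta$ is $Q_\vartheta$, with $Q_\vartheta(0)=-\infty$, and $E_\vartheta$ denotes expectation under $F_\vartheta$. Functions on $\mathbb R$ are extended to $\pm\infty$ by their limits. Weak convergence refers to $\ell^\infty[0,1]$, with outer expectations where necessary [see van der Vaart and Wellner (1996)]. Under $H_0$ the true parameter is $\vartheta_0$; under an alternative $\vartheta_0$ is the limit of $\widehat\vartheta$.

Consider the model

$$Y_i=x_i^T\beta+\varepsilon_i\qquad(i=1,\dots,n) \tag{2.1}$$

with independent identically distributed errors. The vectors $x_i\in\mathbb R^p$ may depend on $n$ and form the rows of the matrix $\mathbf X$.

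**[B 1]** The design is nonrandom and of rank $p$. Moreover $\max_ix_i^T(\mathbf X^T\mathbf X)^{-1}x_i=O(1/n)$, $\bar x\to\mu$, and $\mathbf X^T\mathbf X/n\to\Sigma$ with $\Sigma$ positive definite.

**[B 2]** The set $\Theta$ is open and every $F_\vartheta$ has a uniformly continuous density $f_\vartheta$. The map $\vartheta\mapsto F_\vartheta$ is continuously differentiable with respect to the supremum norm, with gradient $\dot F_\vartheta$.

**[B 3]** The function $\psi$ is either the identity or bounded, nondecreasing and right continuous. It satisfies $E_\vartheta\psi(\varepsilon)=0$ and $E_\vartheta\psi^2(\varepsilon)<\infty$ for all $\vartheta$. With $\gamma_\vartheta=\int f_\vartheta\,d\psi$ we have $\gamma_{\vartheta_0}>0$.

The M-estimator $\widehat\beta$ solves $\sum_ix_i\psi(Y_i-x_i^T\widehat\beta)=0$. The residuals are $\widehat\varepsilon_i=Y_i-x_i^T\widehat\beta$, and we put $d_i=\varepsilon_i-\widehat\varepsilon_i$.

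**[B 4]** There are continuously differentiable functions $g_\vartheta:\mathbb R\to\mathbb R^k$, pointwise continuous in $\vartheta$, such that $E_\vartheta g_\vartheta(\varepsilon)=0$, $E_\vartheta|g_\vartheta(\varepsilon)|^2<\infty$ and $\kappa_\vartheta=E_\vartheta g_\vartheta'(\varepsilon)$ exists. Under $H_0$,

$$\widehat\vartheta-\vartheta_0=\frac1n\sum_{i=1}^ng_{\vartheta_0}(\varepsilon_i)-\frac1n\sum_{i=1}^ng'_{\vartheta_0}(\varepsilon_i)\,d_i+o_P(n^{-1/2}).$$

### 2.2 The limit under the null hypothesis

Abbreviate $Q=Q_{\vartheta_0}$, $g=g_{\vartheta_0}$, $\gamma=\gamma_{\vartheta_0}$, $\kappa=\kappa_{\vartheta_0}$, and define

$$\varphi=f_{\vartheta_0}\circ Q,\qquad q=\dot F_{\vartheta_0}\circ Q,\qquad c=\frac{\varphi+q^T\kappa}{\gamma},\qquad\Psi=\psi\circ Q,$$

$$\Lambda_t(u)=I\{u\le t\}-t-q(t)^Tg(Q(u)).$$

For $\nu\ge0$ let $G_\nu$ be the centered Gaussian process on $[0,1]$ with covariance

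$$\int_0^1\Big\{\Lambda_s\Lambda_t+\nu\big[c(s)\Lambda_t\Psi+c(t)\Lambda_s\Psi+c(s)c(t)\Psi^2\big]\Big\}(u)\,du. \tag{2.2}$$

Multiplying out (2.2) with $\nu=\mu^T\Sigma^{-1}\mu$ gives the kernel displayed in Theorem 2.1 of NDN.

**Theorem 2.1** *Let [B 1]–[B 4] hold in model (2.1), and let $F=F_{\vartheta_0}$. Then*

$$S_n(t)=\sqrt n\,(\widehat F_n-F_{\widehat\vartheta})(Q(t)),\qquad t\in[0,1],$$

*converges weakly to $G_\nu$, where $\nu=\mu^T\Sigma^{-1}\mu$.*

### 2.3 The bootstrap process

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and independent of the data $\mathcal Y_n$. Put $\varepsilon_i^*=Q_{\widehat\vartheta}(U_i)$ and $Y_i^*=x_i^T\widehat\beta+\varepsilon_i^*$. A star marks quantities computed from this sample, and

$$S_n^*(t)=\sqrt n\,(\widehat F_n^*-F_{\widehat\vartheta^*})(Q_{\widehat\vartheta}(t)),\qquad t\in[0,1].$$

The symbols $o_P$ and $O_P$ refer to the joint law of the data and the $U_i$. By bounded convergence and Markov's inequality, a remainder is $o_P(1)$ exactly when it is conditionally negligible in probability, which is the formulation of NDN.

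**[B 5]** We have $\widehat\vartheta\to\vartheta_0\in\Theta$ and $\|f_{\widehat\vartheta}-f_{\vartheta_0}\|_\infty\to0$ in probability. The moments $E_\vartheta\psi^2(\varepsilon)$, $E_\vartheta|g_\vartheta(\varepsilon)|^2$ and $\kappa_\vartheta$ are continuous at $\vartheta_0$.

**[B 6]** The bootstrap estimators satisfy

$$\widehat\beta^*-\widehat\beta=\gamma_{\widehat\vartheta}^{-1}(\mathbf X^T\mathbf X)^{-1}\sum_{i=1}^nx_i\psi(\varepsilon_i^*)+o_P(n^{-1/2}),$$

$$\widehat\vartheta^*-\widehat\vartheta=\frac1n\sum_{i=1}^ng_{\widehat\vartheta}(\varepsilon_i^*)-\kappa_{\widehat\vartheta}\,\bar x^T(\widehat\beta^*-\widehat\beta)+o_P(n^{-1/2}).$$

**Remark 2.2** Conditions [B 1]–[B 6] restate the parts of [A 1]–[A 10] of NDN that we need. Positivity of the density, for instance, is not needed. Three points are implicit there and explicit here.

**(a)** The existence of $\kappa$ and the condition $\gamma>0$ are required to write down their limit.

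**(b)** Differentiability in $\vartheta$ is understood on an open set and in the supremum norm. They use it in this sense in their expansion (A.1) and in its bootstrap version.

**(c)** They use the continuity of the moments in [B 5] when they pass to the limit in the conditional covariance in their Section A.3. Remark 2.4 shows that their theorem fails if this condition is simply dropped.

**Theorem 2.3** *Let [B 1]–[B 6] hold in model (2.1). Under $H_0$ as well as under a fixed alternative, $S_n^*$ converges weakly to $G_\nu$, $\nu=\mu^T\Sigma^{-1}\mu$, conditionally on $\mathcal Y_n$ in probability. That is,*

$$\sup_H\big|E[H(S_n^*)\mid\mathcal Y_n]-EH(G_\nu)\big|=o_P(1), \tag{2.3}$$

*where $H$ ranges over the functions on $\ell^\infty[0,1]$ that are bounded by one and have Lipschitz constant at most one.*

**Remark 2.4** Consider the location model $x_i=1$ with $\psi(y)=y$. Let $\Phi$ be the standard normal distribution function, let $\vartheta_0=0$ be the true parameter, and for $\vartheta$ near zero put

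$$F_\vartheta(y)=(1-|\vartheta|^{3/2})\,\Phi(e^{-\vartheta}y)+|\vartheta|^{3/2}\,\Phi(|\vartheta|^{3/4}y).$$

The function $M(\vartheta)=E_\vartheta\cos\varepsilon$ is continuously differentiable with $M'(0)\ne0$. Define $\widehat\vartheta=M^{-1}(n^{-1}\sum_i\cos\widehat\varepsilon_i)$. Taylor's formula gives the expansions in [B 4] and [B 6] with $g_\vartheta=(\cos-M(\vartheta))/M'(\vartheta)$ and $\kappa_\vartheta=0$. All conditions listed by NDN hold. So do ours, except that $E_\vartheta\varepsilon^2\to2\neq E_0\varepsilon^2$ as $\vartheta\to0$, $\vartheta\ne0$.

Since $F_\vartheta(0)=1/2$ for all $\vartheta$, the equicontinuity (A.1) below yields

$$S_n^*(\tfrac12)=n^{-1/2}\sum_{i=1}^n\Big(I\{\varepsilon_i^*\le0\}-\tfrac12+\frac{\varepsilon_i^*}{\sqrt{2\pi}}\Big)+o_P(1).$$

As $\sqrt n\,\widehat\vartheta$ has a nondegenerate normal limit, the conditional fourth moment of the summands is $O_P(n^{3/4})$, so Lyapunov's condition holds. Their conditional variance tends to $\frac14+\frac2{2\pi}-\frac2{2\pi}=\frac14$. But $G_1(\frac12)$ has variance $\frac14-\frac1{2\pi}$, so (2.3) fails.

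## 3 Residual processes in nonparametric regression

We now consider the model

$$Y_i=m(X_i)+\varepsilon_i\qquad(i=1,\dots,n) \tag{3.1}$$

under the following conditions.

**[B 7]** The $X_i$ are independent with a density $f_X$ supported on $[0,1]$. On this interval $f_X$ is positive, and $f_X$ and $m$ are twice continuously differentiable. The errors are independent identically distributed, independent of the design, centered and of finite variance.

**[B 8]** The kernel $K$ is a symmetric, twice continuously differentiable density with compact support. The bandwidth $h=h_n$ satisfies $nh^4\to0$ and $nh^3/(\log n)^8\to\infty$.

The Nadaraya–Watson estimator is

$$\widehat m(x)=\sum_{j=1}^nw_j(x)Y_j,\qquad w_j(x)=\frac{K((X_j-x)/h)}{\sum_lK((X_l-x)/h)}.$$

The residuals are $\widehat\varepsilon_i=Y_i-\widehat m(X_i)$, so that $d_i=\widehat m(X_i)-m(X_i)$ in [B 4]. The bootstrap responses are $Y_i^*=\widehat m(X_i)+\varepsilon_i^*$. The processes $S_n$ and $S_n^*$ are defined as before. Throughout this section $\psi$ is the identity, and hence $\gamma_\vartheta=1$.

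**Theorem 3.1** *Let [B 2], [B 4], [B 7] and [B 8] hold in model (3.1), and let $F=F_{\vartheta_0}$. Suppose that $f_{\vartheta_0}$ has a bounded derivative and that $E|g'(\varepsilon_1)|^2<\infty$. Then $S_n$ converges weakly to $G_1$.*

For the bootstrap we need one more condition.

**[B 9]** Every $F_\vartheta$ is centered with finite variance, and $\|f'_\vartheta\|_\infty$ is bounded for $\vartheta$ near $\vartheta_0$. Furthermore

$$\widehat\vartheta^*-\widehat\vartheta=\frac1n\sum_{i=1}^n\big\{g_{\widehat\vartheta}(\varepsilon_i^*)-\kappa_{\widehat\vartheta}\,\varepsilon_i^*\big\}+o_P(n^{-1/2}).$$

**Theorem 3.2** *Let [B 2], [B 4], [B 5] and [B 7]–[B 9] hold in model (3.1). Under $H_0$ as well as under a fixed alternative, $S_n^*$ converges weakly to $G_1$, conditionally on $\mathcal Y_n$ in probability, in the sense of (2.3).*

**Remark 3.3** These conditions correspond to [A 11]–[A 16] of NDN. Their bandwidth conditions force $nh^3$ to grow like a power of $n$, so [B 8] is weaker. Besides the points in Remark 2.2, we have made three others explicit.

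**(a)** The moment $E|g'(\varepsilon_1)|^2$ enters the variance computation for their Proposition A.1, to which they refer for their Proposition A.2.

**(b)** That the members of $\mathcal F$ are centered with finite variance is their [A 4] for $\psi(y)=y$. They use it when they treat the bootstrap errors as regression errors.

**(c)** We read the bound on $f'$ in their [A 13] as locally uniform in $\vartheta$. It is applied to $f'_{\widehat\vartheta}$ in the proof of their Proposition A.5.

## A Appendix: Proofs

### A.1 Two auxiliary results

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. For $u\in[0,1]^n$ and $t\in[0,1]$ put

$$Z(u)=n^{-1/2}\sum_{i=1}^n\big(I\{U_i\le u_i\}-u_i\big),\qquad\alpha_n(t)=Z(t,\dots,t).$$

By Donsker's theorem $\alpha_n$ converges weakly to a Brownian bridge. In particular,

$$\sup_{|s-t|\le\Delta_n}|\alpha_n(s)-\alpha_n(t)|=o_P(1)\qquad\text{whenever }\Delta_n=o_P(1). \tag{A.1}$$

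Let $\Pi$ be a nonempty set of at most $n^{C_0}$ permutations of $\{1,\dots,n\}$, independent of the $U_i$, where $C_0$ is a constant. The variation of $u\in\mathbb R^n$ is

$$V(u)=\min_{\pi\in\Pi}\sum_{i=2}^n|u_{\pi(i)}-u_{\pi(i-1)}|.$$

**Proposition A.1** *We have*

$$\sup\big\{|Z(u)-\alpha_n(\bar u)|:u\in[0,1]^n,\ V(u)\le(\log n)^{-4}\big\}=o_P(1).$$

**Proof:** Put $\ell=\log n$. Call a set of indices a *block* if it is consecutive in one of the orders in $\Pi$, and call $\{0,1/n,\dots,1\}$ the *grid*. For a binomial variable $N$ with mean $\lambda$, Bernstein's inequality gives $P(|N-\lambda|>\sqrt{2\lambda x}+x)\le2e^{-x}$. There are at most $n^{C_0+2}$ blocks. Take $x=(C_0+5)\ell$ and a union bound. With probability tending to one,

$$\Big|\sum_{i\in B}\big(I\{s<U_i\le t\}-(t-s)\big)\Big|\le C\big(\sqrt{|B|(t-s)\ell}+\ell\big) \tag{A.2}$$

for all blocks $B$ and all grid points $s<t$, where $C$ depends only on $C_0$. We work on this event. Fix $u$ with $V(u)\le\ell^{-4}$, and list the indices in an order that attains $V(u)$.

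*Reduction to step functions.* Cut the list into blocks of length $\lceil\sqrt n\,\ell^2\rceil$, the last one possibly shorter. On each block let $u^+$ be the maximum of $u$ rounded up to the grid, and let $u^-$ be the minimum rounded down. Then

$$\sum_i(u_i^+-u_i^-)\le\lceil\sqrt n\,\ell^2\rceil\,\ell^{-4}+2=o(\sqrt n),$$

so monotonicity of the indicators gives

$$Z(u^-)-o(1)\le Z(u)\le Z(u^+)+o(1).$$

Each of $u^\pm$ has at most $\sqrt n\,\ell^{-2}$ jumps. The block maxima form a subsequence of $u$, as do the block minima, and rounding changes each jump by at most $1/n$. Hence for large $n$ the absolute jumps of $u^\pm$ add up to at most $2\ell^{-4}$.

*Removal of the jumps.* Suppose that a vector takes grid values $t_0,\dots,t_J$ on successive blocks $B_0,\dots,B_J$, and that $\sum_j|t_j-t_{j-1}|\le2\ell^{-4}$. By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^J\sqrt{|B_j|\,|t_j-t_{j-1}|}\le\sqrt{2n}\,\ell^{-2}.$$

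Choose $j$ with the smallest summand, replace $t_j$ by $t_{j-1}$, and merge $B_j$ with $B_{j-1}$. This lowers $J$ by one and does not increase the sum of the absolute jumps. By (A.2) it changes $Z$ by at most $C(\sqrt2\,\ell^{-3/2}/J+\ell/\sqrt n)$.

Starting from $u^\pm$, we repeat this step until the vector is constant, equal to the first value $t_0^\pm$. Thus

$$|Z(u^\pm)-\alpha_n(t_0^\pm)|\le C\sum_{1\le J\le\sqrt n\,\ell^{-2}}\Big(\frac{\sqrt2\,\ell^{-3/2}}J+\frac\ell{\sqrt n}\Big)=O(\ell^{-1/2}).$$

All bounds are uniform in $u$. Since $|t_0^\pm-\bar u|\le\ell^{-4}+1/n$, the assertion follows from (A.1). □

The next result covers the original and the bootstrap process at once. Let $\tau$ be either $\vartheta_0$, or the estimator $\widehat\vartheta$ computed from data $\mathcal Y_n$ that are independent of the $U_i$. In the second case assume [B 5]. Put $e_i=Q_\tau(U_i)$. Let $a_1,\dots,a_n$ be constants, bounded uniformly in $n$, such that $n^{-1}\sum_ia_i\to\nu$ and $n^{-1}\sum_ia_i^2\to\nu$.

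**Proposition A.2** *Assume [B 2], and let $\psi$ and $g_\vartheta$ be as in [B 3] and [B 4] (only at $\vartheta_0$ if $\tau=\vartheta_0$). Let $d\in\mathbb R^n$ and $\widehat\tau\in\Theta$ be arbitrary random vectors such that*

*(i)* $V(d)=o_P((\log n)^{-4})$,

*(ii)* $\sup_y\big|n^{-1}\sum_iF_\tau(y+d_i)-F_\tau(y)-f_\tau(y)\bar d\,\big|=o_P(n^{-1/2})$,

*(iii)* $\bar d=(n\gamma_\tau)^{-1}\sum_ia_i\psi(e_i)+o_P(n^{-1/2})$,

*(iv)* $\widehat\tau-\tau=n^{-1}\sum_ig_\tau(e_i)-\kappa_\tau\bar d+o_P(n^{-1/2})$.

*Then the process*

$$S(t)=\sqrt n\Big(\frac1n\sum_{i=1}^nI\{e_i-d_i\le Q_\tau(t)\}-F_{\widehat\tau}(Q_\tau(t))\Big)$$

*converges weakly to $G_\nu$. If $\tau=\widehat\vartheta$, it also converges conditionally on $\mathcal Y_n$ in the sense of (2.3).*

**Proof:** *The linear terms.* Define

$$\xi_n=n^{-1/2}\sum_ig(Q(U_i)),\qquad\eta_n=\gamma^{-1}n^{-1/2}\sum_ia_i\Psi(U_i).$$

Both are $O_P(1)$. We claim that

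$$\sqrt n\,\bar d=\eta_n+o_P(1),\qquad\sqrt n(\widehat\tau-\tau)=\xi_n-\kappa\eta_n+o_P(1). \tag{A.3}$$

For $\tau=\vartheta_0$ this is (iii) and (iv). For $\tau=\widehat\vartheta$, first take a fixed sequence $\vartheta_n\to\vartheta_0$ with $\|f_{\vartheta_n}-f_{\vartheta_0}\|_\infty\to0$. Then $Q_{\vartheta_n}\to Q$ almost everywhere. Since $g$ is continuous and $\psi$ has at most countably many jumps, $g\circ Q_{\vartheta_n}\to g\circ Q$ and $\psi\circ Q_{\vartheta_n}\to\Psi$ almost everywhere.

Moreover $g_{\vartheta_n}-g\to0$ pointwise, and $f_{\vartheta_n}\to f_{\vartheta_0}$ in $L^1$ by Scheffé's lemma. Therefore $(g_{\vartheta_n}-g)\circ Q_{\vartheta_n}\to0$ in measure. Convergence in measure and convergence of the $L^2$ norms together imply convergence in $L^2$, so [B 5] gives

$$g_{\vartheta_n}\circ Q_{\vartheta_n}\to g\circ Q,\qquad\psi\circ Q_{\vartheta_n}\to\Psi\qquad\text{in }L^2[0,1].$$

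Also $\kappa_{\vartheta_n}\to\kappa$, and $\gamma_{\vartheta_n}\to\gamma$ because $d\psi$ is finite or $\gamma_\vartheta\equiv1$. By the subsequence criterion, all these limits hold in probability with $\tau$ in place of $\vartheta_n$. Given $\tau$, the differences $g_\tau(e_i)-g(Q(U_i))$ are independent and centered, as are the differences $\psi(e_i)-\Psi(U_i)$. Chebyshev's inequality now turns (iii) and (iv) into (A.3).

*The coefficient functions.* The functions $f_{\vartheta_0}$ and $\dot F_{\vartheta_0}$ are continuous and vanish at $\pm\infty$. For the first this follows from uniform continuity and integrability. The second is a uniform limit of difference quotients.

Suppose that $F_{\vartheta_0}(y)=F_{\vartheta_0}(z)$ with $-\infty\le y<z\le\infty$. Then $f_{\vartheta_0}(y)=f_{\vartheta_0}(z)=0$. Also $\dot F_{\vartheta_0}(y)=\dot F_{\vartheta_0}(z)$, because $\vartheta_0$ minimizes $F_\vartheta(z)-F_\vartheta(y)$. Thus $f_{\vartheta_0}=\varphi\circ F_{\vartheta_0}$ and $\dot F_{\vartheta_0}=q\circ F_{\vartheta_0}$. As $F_{\vartheta_0}$ maps the compact space $[-\infty,\infty]$ continuously onto $[0,1]$, the functions $\varphi$ and $q$ are continuous. Since $|F_{\vartheta_0}(Q_\tau(t))-t|\le\|F_{\vartheta_0}-F_\tau\|_\infty=o_P(1)$, we obtain

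$$f_\tau(Q_\tau(t))=\varphi(t)+o_P(1),\qquad\dot F_{\vartheta_0}(Q_\tau(t))=q(t)+o_P(1). \tag{A.4}$$

Here and below the remainders are uniform in $t$.

*The expansion.* Put $u_i=F_\tau(Q_\tau(t)+d_i)$. Then $e_i-d_i\le Q_\tau(t)$ is equivalent to $U_i\le u_i$, so that

$$S(t)=Z(u)+\sqrt n(\bar u-t)-\sqrt n\,(F_{\widehat\tau}-F_\tau)(Q_\tau(t)).$$

By (ii), (A.3) and (A.4), the middle term is $\varphi(t)\eta_n+o_P(1)$. Since $V(u)\le\|f_\tau\|_\infty V(d)$, condition (i), Proposition A.1 and (A.1) give

$$Z(u)=\alpha_n(\bar u)+o_P(1)=\alpha_n(t)+o_P(1).$$

By [B 2], (A.3) and (A.4), the subtracted term is $q(t)^T(\xi_n-\kappa\eta_n)+o_P(1)$. Hence $\|S-\Gamma_n\|_\infty=o_P(1)$, where

$$\Gamma_n(t)=\alpha_n(t)-q(t)^T\xi_n+\gamma c(t)\eta_n=n^{-1/2}\sum_{i=1}^n\big\{\Lambda_t(U_i)+a_ic(t)\Psi(U_i)\big\}.$$

*The limit.* The first form of $\Gamma_n$ shows that it is asymptotically equicontinuous, by (A.1) and the continuity of $q$ and $c$. In the second form the summands are independent, centered and dominated by one square integrable function of $U_i$. So Lindeberg's condition holds, and the covariances converge to (2.2). Thus $\Gamma_n$, and with it $S$, converges weakly to the tight process $G_\nu$.

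Finally, if $\tau=\widehat\vartheta$, then $\Gamma_n$ is independent of $\mathcal Y_n$. The supremum in (2.3) is therefore at most

$$E\big[\,2\wedge\|S-\Gamma_n\|_\infty\mid\mathcal Y_n\big]+\sup_H|EH(\Gamma_n)-EH(G_\nu)|=o_P(1).\qquad\square$$

### A.2 Proof of Theorem 2.1

We apply Proposition A.2 with $U_i=F_{\vartheta_0}(\varepsilon_i)$, $\tau=\vartheta_0$ and $\widehat\tau=\widehat\vartheta$. Then $e_i=\varepsilon_i$ almost surely, and $d_i=x_i^Tv$ with $v=\widehat\beta-\beta$. By [B 1], $\max_i|x_i|=O(1)$. The weights $a_i=n\bar x^T(\mathbf X^T\mathbf X)^{-1}x_i$ are therefore bounded, and

$$\frac1n\sum_ia_i=\frac1n\sum_ia_i^2=n\bar x^T(\mathbf X^T\mathbf X)^{-1}\bar x\to\mu^T\Sigma^{-1}\mu.$$

We need the classical expansion

$$v=\gamma_\tau^{-1}(\mathbf X^T\mathbf X)^{-1}\sum_ix_i\psi(e_i)+o_P(n^{-1/2}). \tag{A.5}$$

It is exact for least squares. For bounded $\psi$ we recall the convexity argument of Pollard (1991) and Hjort and Pollard (1993). Put $R_i(s)=\int_0^s\{\psi(\varepsilon_i)-\psi(\varepsilon_i-r)\}\,dr$, a convex function of $s$. We have

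$$E\{\psi(\varepsilon_i)-\psi(\varepsilon_i-r)\}=\int\{F(y+r)-F(y)\}\,d\psi(y)=\gamma r+o(r).$$

Hence $ER_i(s)=\gamma s^2/2+o(s^2)$ as $s\to0$, and $ER_i^2(s)=o(s^2)$ by bounded convergence. It follows that $\sum_iR_i(x_i^Tz/\sqrt n)\to\gamma z^T\Sigma z/2$ in probability for each $z\in\mathbb R^p$.

The convexity lemma [Pollard (1991)] states that convex random functions on $\mathbb R^p$ which converge pointwise in probability to a nonrandom function do so uniformly on compact sets. By the estimating equation, $\sqrt n\,v$ minimizes the convex function

$$\sum_iR_i(x_i^Tz/\sqrt n)-z^TT_n,\qquad\text{where }T_n=n^{-1/2}\sum_ix_i\psi(\varepsilon_i)=O_P(1).$$

With probability tending to one, this function is larger on a sphere of any fixed radius around $\gamma^{-1}\Sigma^{-1}T_n$ than at its center. All minimizers then lie inside the sphere, which proves (A.5).

Now (A.5) gives (iii), and also $v=O_P(n^{-1/2})$. The left side of (ii) is at most $\max_i|d_i|=O_P(n^{-1/2})$ times the modulus of continuity of $f_\tau$ at $\max_i|d_i|$, so (ii) holds.

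For (i), let $\Pi$ contain, for each $z\in n^{-2}\mathbb Z^p\cap[-1,1]^p$, one permutation that sorts the numbers $x_i^Tz$. Then $|\Pi|\le(2n^2+1)^p$. Taking the point $z$ nearest to $v$, we find

$$V(d)\le2\max_i|x_i|\,\big(|z|+n|v-z|\big)=O_P(n^{-1/2}).$$

Finally, $n^{-1}\sum_i(g'(\varepsilon_i)-\kappa)x_i^T=o_P(1)$ by the weak law of large numbers with bounded weights. So (iv) follows from [B 4]. □

### A.3 Proof of Theorem 2.3

Take $\tau=\widehat\vartheta$, $\widehat\tau=\widehat\vartheta^*$, $v=\widehat\beta^*-\widehat\beta$ and $d_i=x_i^Tv$, with the same $a_i$ and $\Pi$. Condition [B 6] consists of (A.5) and (iv). By [B 5] and Chebyshev's inequality, $v=O_P(n^{-1/2})$. The modulus of continuity of $f_\tau$ exceeds that of $f_{\vartheta_0}$ by at most $2\|f_\tau-f_{\vartheta_0}\|_\infty=o_P(1)$. Thus (i)–(iii) follow from (A.5) as in Section A.2, and Proposition A.2 applies. □

### A.4 Proof of Theorem 3.1

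Let $\Pi$ consist of one permutation that sorts the $X_i$. Then $V$ is a seminorm, and a vector of values $\phi(X_i)$ has variation at most $\int_0^1|\phi'|$. Put

$$W=(w_j(X_i))_{i,j},\qquad\omega=W^T\mathbf 1,\qquad b(x)=\sum_jw_j(x)m(X_j)-m(x),$$

where $\mathbf 1=(1,\dots,1)^T$. We write $b$ also for the vector of the $b_i=b(X_i)$. By [B 8], $\delta_n=(nh^3)^{-1/2}=o((\log n)^{-4})$. After rescaling we may assume that $K$ is supported in $[-1,1]$.

**Proposition A.3** *Assume [B 7] and [B 8].*

*(a) Uniformly in $j$ and $x\in[0,1]$, we have $w_j(x)=O_P(1/(nh))$, $w_j'(x)=O_P(1/(nh^2))$ and $\omega_j=O_P(1)$. The operator norm of $W$ is $O_P(1)$, and $|\omega-\mathbf 1|=o_P(\sqrt n)$.*

*(b) We have $V(b)=O_P(\delta_n)$, $|b|^2=O_P(1/h)$ and $\sum_i|b_i|=o_P(\sqrt n)$.*

*(c) Let $z_1,\dots,z_n$ be independent and centered with a common variance of order $O_P(1)$, conditionally on a $\sigma$-field that contains the design. Then*

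$$V(Wz)=O_P(\delta_n),\qquad|Wz|^2=O_P(1/h),\qquad\mathbf 1^TWz=\mathbf 1^Tz+o_P(\sqrt n).$$

**Proof:** Let $D_n$ be the empirical minus the true distribution function of the design. Since $\|D_n\|_\infty=O_P(n^{-1/2})=o_P(h)$, intervals of length $2h$ contain $O_P(nh)$ design points, uniformly.

For a continuously differentiable function $L$ supported in $[-1,1]$ put $A_L(x)=(nh)^{-1}\sum_jL((X_j-x)/h)$. Integration by parts and $\int L'=0$ give

$$A_L(x)-\int L(u)f_X(x+hu)\,du=-\frac1h\int L'(u)\{D_n(x+hu)-D_n(x)\}\,du.$$

By (A.1), applied to the design, the right side is $o_P(r_n)$ uniformly in $x$, where $r_n=1/(\sqrt n\,h)$. Hence $A_L=O_P(1)$ and $A_K\ge\frac12\min_{[0,1]}f_X-o_P(1)$, uniformly on $[0,1]$. Since $nh^4\to0$ means $h=o(r_n)$, we also have

$$A_L(x)=f_X(x)\int L+o_P(r_n)\qquad\text{uniformly in }x\in[h,1-h]. \tag{A.6}$$

(a) With $u_j=(X_j-x)/h$ we have

$$w_j=\frac{K(u_j)}{nhA_K},\qquad w_j'=-\frac{K'(u_j)}{nh^2A_K}+\frac{K(u_j)A_{K'}}{nh^2A_K^2}. \tag{A.7}$$

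This gives the bounds on $w_j$, $w_j'$ and $\omega_j=\sum_iw_j(X_i)$. Jensen's inequality yields $|Wz|^2\le\sum_j\omega_jz_j^2$, which bounds the operator norm.

If $X_j\in[2h,1-2h]$, then $A_K(X_i)=f_X(X_j)+o_P(1)$ for all $i$ with $|X_i-X_j|\le h$. By the symmetry of $K$, $\omega_j=A_K(X_j)/f_X(X_j)+o_P(1)=1+o_P(1)$ uniformly in such $j$. Only $O_P(nh)$ other indices remain, so $|\omega-\mathbf 1|^2=o_P(n)$.

(b) We use $\sum_jw_j=1$, $\sum_jw_j'=0$, $\sum_j|w_j'|=O_P(1/h)$ and (A.7). A Taylor expansion of $m$ at $x$ gives, uniformly on $[0,1]$,

$$b=hm'\,\frac{A_{uK}}{A_K}+O(h^2),\qquad b'=m'\Big(-\frac{A_{uK'}}{A_K}+\frac{A_{uK}A_{K'}}{A_K^2}-1\Big)+O_P(h).$$

Here $uK$ and $uK'$ stand for the functions $u\mapsto uK(u)$ and $u\mapsto uK'(u)$, whose integrals are $0$ and $-1$. By (A.6), $b=o_P(hr_n)=o_P(n^{-1/2})$ and $b'=o_P(r_n)$ on $[h,1-h]$. On the two boundary strips $b=O_P(h)$ and $b'=O_P(1)$. Therefore

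$$V(b)\le\int_0^1|b'|=O_P(r_n)=O_P(\delta_n),\qquad\sum_i|b_i|=o_P(\sqrt n)+O_P(nh^2)=o_P(\sqrt n).$$

Moreover $|b|^2\le\max_i|b_i|\sum_i|b_i|=o_P(h\sqrt n)=o_P(1/h)$.

(c) By (a), the conditional second moments of $\sum_jw_j'(x)z_j$ and $\sum_jw_j(x)z_j$ are $O_P(\delta_n^2)$ and $O_P(1/(nh))$, uniformly in $x$. That of $\mathbf 1^TWz-\mathbf 1^Tz=(\omega-\mathbf 1)^Tz$ is $o_P(n)$. Since $V(Wz)\le\int_0^1|\sum_jw_j'(x)z_j|\,dx$, all three claims follow from Markov's inequality. □

To prove the theorem, take $U_i=F_{\vartheta_0}(\varepsilon_i)$, $\tau=\vartheta_0$, $\widehat\tau=\widehat\vartheta$ and $a_i=1$. The shifts are $d=b+W\varepsilon$, so Proposition A.3 gives

$$V(d)=O_P(\delta_n),\qquad|d|^2=O_P(1/h),\qquad\bar d=\bar\varepsilon+o_P(n^{-1/2}). \tag{A.8}$$

This yields (i) and (iii). It also yields (ii), whose left side is at most $\|f_\tau'\|_\infty|d|^2/n=O_P(1/(nh))=o_P(n^{-1/2})$.

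For (iv), fix a coordinate and let $\zeta_i$ be that coordinate of $g'(\varepsilon_i)-\kappa$. By [B 4] it suffices to show that

$$\sum_i\zeta_id_i=\sum_i\zeta_ib_i+\sum_iW_{ii}\zeta_i\varepsilon_i+\sum_{i\ne j}W_{ij}\zeta_i\varepsilon_j=o_P(\sqrt n).$$

Given the design, the first two sums have absolute moments of order $o_P(\sqrt n)$ and $O_P(1/h)$, respectively. The third has second moment at most $2E\zeta_1^2\,E\varepsilon_1^2\sum_{i,j}W_{ij}^2=O_P(1/h)$. As $1/h=o(\sqrt n)$, condition (iv) holds and Proposition A.2 applies. □

### A.5 Proof of Theorem 3.2

Take $\tau=\widehat\vartheta$, $\widehat\tau=\widehat\vartheta^*$ and $a_i=1$. Keep the notation $d=b+W\varepsilon$. The bounds (A.8) use only [B 7] and [B 8], so they remain valid under an alternative. Since $Y^*-Y=\varepsilon^*-\varepsilon+d$, the bootstrap shifts $d_i^*=\widehat m^*(X_i)-\widehat m(X_i)$ are given by

$$d^*=W\varepsilon^*-W\varepsilon+Wd.$$

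Proposition A.3(c) applies to $\varepsilon$. By [B 5] and [B 9] it also applies to $\varepsilon^*$, conditionally on $\mathcal Y_n$. For the last term, part (a) and (A.8) give $|Wd|^2=O_P(1/h)$ and

$$V(Wd)\le\sum_j|d_j|\int_0^1|w_j'|=O_P\Big(\frac1{nh}\Big)\sqrt n\,|d|=O_P(\delta_n).$$

Furthermore,

$$\mathbf 1^TW(d-\varepsilon)=\omega^Tb+\big(W^T(\omega-\mathbf 1)\big)^T\varepsilon=o_P(\sqrt n).$$

Indeed, $\omega^Tb=o_P(\sqrt n)$ by parts (a) and (b), and the vector $W^T(\omega-\mathbf 1)$ depends only on the design and has norm $o_P(\sqrt n)$.

Thus (A.8) holds with $d^*$ and $\varepsilon^*$ in place of $d$ and $\varepsilon$. As $\|f'_{\widehat\vartheta}\|_\infty=O_P(1)$, conditions (i)–(iii) follow as in Section A.4. Condition (iv) follows from [B 9] and (iii). Proposition A.2 completes the proof. □
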